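\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\atom}{\mathit{atom}}
\newcommand{\LEA}{\mathrm{LEA}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\title{On the Tractability of Minimal Model Computation\\ for CNF Theories of Bounded Elementary Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli showed that a model of a head-elementary-set-free (HEF) CNF theory can be minimized in polynomial time. We extend their theorem to a strict infinite hierarchy. It is defined by a parameter, the \emph{elementary width}, whose value on HEF theories is zero. Given $k$ and a theory with $n$ atoms and size $m$ that is promised to have width at most $k$, we minimize any model in time $O(n^{k+1}m^2)$. Under the Strong Exponential Time Hypothesis, time $O(m^{k-\varepsilon})$ is impossible for $k\ge2$ and $\varepsilon>0$. We then classify all \emph{local} classes, which are defined by a hereditary condition on how each elementary set meets certain pairs of head atoms. If $\mathrm{P}\neq\mathrm{NP}$, model minimization is polynomial on such a class exactly when its width is bounded, and a polynomial algorithm that never wrongly declares success on any input can succeed on all its positive theories exactly when its width is zero. A variant of our algorithm needs no promise. It minimizes models of arbitrary theories in time $2^{\tau}m^{O(1)}$, where $\tau$ is zero on HEF theories and is at most both the Horn backdoor size and the size of the largest strongly connected component.
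\end{abstract}

\section{Introduction}

Circumscription, closed-world reasoning and answer set programming all require a reasoner to find minimal models or to verify that a model is minimal. For propositional CNF theories, verification is coNP-complete \cite{Cad92}. Finding a minimal model is NP-hard even for positive theories, which always have one. It is therefore natural to ask for large classes of theories on which these tasks are easy.

Ben-Eliyahu-Zohary and Palopoli \cite{BP97} solved both tasks efficiently for positive head-cycle-free (HCF) theories \cite{BD94}. Gebser, Lee and Lierler \cite{GLL11} introduced the weaker condition of being head-elementary-set-free (HEF), which is coNP-complete to recognize \cite{FP10}. The main theorem of Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli \cite{ABFP14} states that, given an HEF theory and a model $M$, a minimal model contained in $M$ can be found in polynomial time. They also gave an incomplete version of their algorithm, the IGEA, which accepts any positive theory and reports whether it has succeeded.

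The same authors later decomposed minimal model computation along the dependency graph \cite{BAFP17,ABFP22}. The algorithms of \cite{BAFP17} are exponential, in the worst case, in the size $s$ of the largest strongly connected component, and are polynomial if all the subtheories they meet are HEF. Fichte and Szeider \cite{FS15} check minimality for inputs of size $m$ in time $O(2^{\beta}m)$, given $\beta$ atoms whose deletion removes all disjunction. Ji, Wan and Xiao \cite{JWX15} identified a subclass of HEF programs that can be recognized in polynomial time.

This paper shows that HEF theories lie at the bottom of an infinite hierarchy of tractable classes. The HEF condition forbids an elementary set to \emph{contain} two atoms of one head. We allow any number of such pairs, and only limit how an elementary set may \emph{separate} them. A theory has elementary width at most $k$ if, for each elementary set, the offending pairs that it separates can be covered by $k$ atoms or clauses. The cover may differ from one elementary set to the next. Our main theorem gives a polynomial model minimization algorithm for each fixed $k$, and its case $k=0$ contains the main theorem of \cite{ABFP14}.

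As in that theorem, the input is promised to belong to the class. Unlike the IGEA, for $k\ge1$ our algorithm does not in general certify its output: if the promise is false, it returns a model that may not be minimal. We prove that this cannot be avoided. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm that is correct on all theories is polynomial on those of width one. In particular, the methods of \cite{BAFP17,ABFP22,FS15} are not. Under the same assumption, we prove that bounded width is the exact limit of tractability among the local classes defined in Section~\ref{sec:beyond}.

Section~\ref{sec:problems} defines the problems and the parameters and summarizes the results. Section~\ref{sec:lea} presents the Learning Elimination Algorithm (LEA). Section~\ref{sec:width} instantiates it for theories of bounded width and then for arbitrary theories. Section~\ref{sec:beyond} contains the lower bounds, and Section~\ref{sec:concl} concludes. Two intermediate results are proved in the Appendix.

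\section{Our problems and parameters}\label{sec:problems}

\subsection{Preliminary definitions}

We follow the terminology of \cite{ABFP14}. A \emph{clause} $H\leftarrow B$ consists of two finite sets of atoms, its \emph{head} $H$ and its \emph{body} $B$. It is true in a set of atoms $M$ if $H\cap M\ne\emptyset$ or $B\not\subseteq M$. A \emph{theory} $\Pi$ is a finite set of clauses, and it is \emph{positive} if no head is empty. A set in which all clauses are true is a \emph{model}, and a model is \emph{minimal} if none of its proper subsets is a model.

We write $\atom(\Pi)$ for the set of atoms of the input theory $\Pi$, $n\ge1$ for their number, and $m$ for the number of clauses plus the number of atom occurrences. Input models are subsets of $\atom(\Pi)$. The \emph{dependency graph} has an arc from $b$ to $h$ whenever $b\in B$ and $h\in H$ for some clause $H\leftarrow B$. A \emph{component} is a strongly connected component of this graph.

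\begin{definition}[Elementary set \cite{GLL11}]
A subset $Z$ of $E$ is \emph{outbound} in $E$ if $\Pi$ has a clause $H\leftarrow B$ with
\[
H\cap Z\ne\emptyset,\qquad H\cap(E\setminus Z)=\emptyset,\qquad
B\cap Z=\emptyset,\qquad B\cap(E\setminus Z)\ne\emptyset .
\]
A non-empty set $E\subseteq\atom(\Pi)$ is \emph{elementary} for $\Pi$ if each of its non-empty proper subsets is outbound in it. The theory is \emph{HEF} if $|H\cap E|\le1$ for every head $H$ and every elementary set $E$.
\end{definition}

Singletons are elementary. An outbound set $Z$ receives an arc from $E\setminus Z$, so every elementary set induces a strongly connected subgraph. In particular, it lies within one component.

\subsection{Problems and classes of theories}

The \emph{Model Minimization Problem} (MMP) asks, given $\Pi$ and a model $M$, for a minimal model contained in $M$. The \emph{Minimal Model Checking Problem} (MMCP) asks whether $M$ is minimal, and is solved by comparing $M$ with an answer to the MMP. The \emph{Minimal Model Finding Problem} (MMFP) asks for any minimal model. For positive theories it is the MMP with $M=\atom(\Pi)$.

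\begin{definition}[Conflict]
A \emph{conflict} of $\Pi$ is a pair $(c,\{a,b\})$, where $c=(H\leftarrow B)$ is a clause of $\Pi$ and $a,b$ are distinct atoms of $H$, such that some elementary set contains $a$ and $b$ and is disjoint from $B$. Its \emph{members} are $c$, $a$ and $b$. A set of atoms \emph{splits} the conflict if it contains exactly one of $a$ and $b$.
\end{definition}

\begin{definition}[Elementary width]
A \emph{guard} for a set of atoms $E$ is a set $W\subseteq\atom(\Pi)\cup\Pi$ that contains a member of every conflict split by $E$. The \emph{elementary width}, or just \emph{width}, $w(\Pi)$ is the least $k$ such that every elementary set has a guard of size at most $k$.
\end{definition}

If heads have at most two atoms, K\"onig's theorem shows that the least size of a guard for $E$ is the size of a maximum matching among the pairs that $E$ splits. This way of measuring a cut also underlies the maximum matching width of graphs \cite{Vat12}.

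The two atoms of a conflict lie in the same component, which suggests a second parameter.

\begin{definition}[Cover number]
The \emph{cover number} $\tau(\Pi)$ is the least $t$ such that, for every component $Q$, some set of at most $t$ atoms meets $\{a,b\}$ for all conflicts $(c,\{a,b\})$ with $a,b\in Q$.
\end{definition}

Let $s(\Pi)$ be the size of the largest component. Let $\beta(\Pi)$ be the Horn (deletion) backdoor size, that is, the least number of atoms whose deletion leaves at most one atom in each head.

\begin{proposition}\label{prop:params}
For every theory $\Pi$ the following hold.
\begin{enumerate}
\item $w(\Pi)=0$ if and only if $\Pi$ has no conflict. If $\Pi$ is HEF, then $w(\Pi)=\tau(\Pi)=0$.
\item $w(\Pi)\le\tau(\Pi)\le\min\{s(\Pi)-1,\beta(\Pi)\}$.
\item $w(\Pi)$ is at most the number of clauses whose head has two atoms in a common elementary set. It is also at most the size of the largest elementary set.
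\item If $\Pi'\subseteq\Pi$, then $w(\Pi')\le w(\Pi)$.
\end{enumerate}
\end{proposition}

\subsection{Contributions and road map}

Table~\ref{tab:results} places our results next to the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Input theories & Complexity of the MMP & Reference\\
\hline\hline
HCF & polynomial & \cite{BP97}\\
HEF & polynomial & \cite{ABFP14}\\
\hline
Width at most $k$ (promised, $k$ given) & $O(n^{k+1}m^2)$ & Theorem~\ref{thm:main}\\
Arbitrary & $2^{\tau(\Pi)}m^{O(1)}$ & Theorem~\ref{thm:fpt}\\
Any local class of unbounded width & NP-hard & Theorem~\ref{thm:class}\\
Width at most $k$, for fixed $k\ge2$ & not $O(m^{k-\varepsilon})$, under SETH & Theorem~\ref{thm:seth}\\
\hline
\end{tabular}
\caption{Model minimization. SETH is the Strong Exponential Time Hypothesis.}
\label{tab:results}
\end{table}

There are two obstacles to an algorithm. First, the conflicts are not given, and even testing whether a set is elementary is coNP-complete \cite{GLL11}. The LEA therefore works with a relaxation of the theory, and restores a disjunctive clause only when a failed attempt to shrink the model proves that it has a conflict. Second, the relaxation may have many disjunctive clauses and no small backdoor. We guess a guard for the set to be erased and declare the remaining atoms of each head \emph{equivalent}, which leaves a Horn theory.

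Several ingredients come from earlier work. Minimizing a model by erasing sets of atoms is the method of \cite{BP97,ABFP14}. The fact that minimal unfounded sets are elementary is due to Gebser, Lee and Lierler \cite{GLL11}. Repairing a relaxation after a spurious solution is the general idea of counterexample-guided refinement \cite{CGJLV00}. Guessing a few truth values and then computing a least model is how backdoors are used in \cite{NRS04,FS15}, and checking minimality one component at a time goes back to \cite{LRS97}.

\subsection{Examples}

\begin{example}[The hierarchy is strict]
The theory $\{q\leftarrow p;\ r\leftarrow q;\ p\leftarrow r;\ p\vee q\leftarrow r\}$ is not HEF, because $\{p,q,r\}$ is elementary. It has width zero, because $\{p,q\}$ is not elementary.

For $k\ge1$, take the clauses $a_i\vee b_i\leftarrow$ for $1\le i\le k$, together with $x\leftarrow r$ and $r\leftarrow x$ for each $x\in\{a_1,b_1,\dots,a_k,b_k\}$. Every set containing $r$ is elementary. There are $k$ conflicts, no two share a member, and $\{r,a_1,\dots,a_k\}$ splits them all. The width is therefore exactly $k$.
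\end{example}

\begin{example}[Many conflicts, small width]
For $1\le i<n$, take $a_i\leftarrow a_{i+1}$, $a_{i+1}\leftarrow a_i$ and $a_i\vee a_{i+1}\leftarrow$. The elementary sets are the intervals $\{a_i,\dots,a_j\}$. Each splits at most two of the $n-1$ conflicts, so $w\le2$. In contrast, $s=n$ and $\beta=\tau=\lfloor n/2\rfloor$, and one elementary set contains every disjunctive head.
\end{example}

\begin{example}[Running example]\label{ex:run}
Let $\Pi$ consist of $c_0=(p\vee q\leftarrow)$ and
\[
p\leftarrow q,r;\qquad q\leftarrow p,r;\qquad r\leftarrow p,q .
\]
The elementary sets are the sets of one or two atoms. The only conflict is $(c_0,\{p,q\})$, so the width is one. The minimal models are $\{p\}$ and $\{q\}$.
\end{example}

\section{Learning Elimination Algorithm}\label{sec:lea}

The algorithm maintains a model $M$ of $\Pi$ and a set $L\subseteq\Pi$ of \emph{learned} clauses.

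\begin{definition}[Relaxation]
For a model $M$ of $\Pi$ and $L\subseteq\Pi$, let
\[
\Gamma(M,L)=\{\,H\cap M\leftarrow B \;:\; c=(H\leftarrow B)\in\Pi,\ B\subseteq M,\ \text{and } (|H\cap M|=1 \text{ or } c\in L)\,\}.
\]
A set $X$ is \emph{erasable} for $\Gamma=\Gamma(M,L)$ if $\emptyset\ne X\subseteq M$ and $M\setminus X$ is a model of $\Gamma$.
\end{definition}

All atoms of $\Gamma$ belong to $M$, and its heads are non-empty because $M$ is a model of $\Pi$. Thus a non-empty $X\subseteq M$ is erasable if and only if
\begin{equation}\label{eq:erasable}
\text{every clause of $\Gamma$ whose head is contained in $X$ has a body atom in $X$.}
\end{equation}
Every model of $\Pi$ contained in $M$ is a model of $\Gamma$. Hence, if no set is erasable for $\Gamma$, then $M$ is a minimal model of $\Pi$.

The next lemma is the form of the result of \cite{GLL11} that we need. Its hypothesis concerns the relaxation, while its conclusion concerns the whole theory.

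\begin{lemma}\label{lem:elem}
An inclusion-minimal erasable set $X$ for $\Gamma(M,L)$ is elementary for $\Pi$.
\end{lemma}
\begin{proof}
Let $Z$ be a non-empty proper subset of $X$. It is not erasable, so by \eqref{eq:erasable} some clause $H\leftarrow B$ of $\Pi$ contributes to $\Gamma(M,L)$ and satisfies $\emptyset\ne H\cap M\subseteq Z$ and $B\cap Z=\emptyset$. Since $X\subseteq M$, we have $H\cap(X\setminus Z)=\emptyset$. Since $H\cap M\subseteq X$ and $X$ is erasable, $B$ meets $X$, and therefore meets $X\setminus Z$. So $Z$ is outbound in $X$.
\end{proof}

\begin{definition}[Valid pair]
A pair $(M,L)$ as above is \emph{valid} if $(c,\{a,b\})$ is a conflict of $\Pi$ for every $c=(H\leftarrow B)\in L$ and all distinct $a,b\in H\cap M$.
\end{definition}

\begin{definition}[Search function]
A \emph{search function} $\sigma$ has access to $\Pi$ and takes $\Gamma=\Gamma(M,L)$, $M$ and a set $U\subseteq M$. It returns either $\emptyset$ or a subset of $U$ that is erasable for $\Gamma$. It is \emph{complete for $\Pi$} if, whenever $(M,L)$ is valid, it returns $\emptyset$ only when $U$ has no erasable subset.
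\end{definition}

Figure~\ref{fig:lea} shows the algorithm. A \emph{round} is one pass through its main loop.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Input:} a theory $\Pi$ and a model $M$ of $\Pi$.
\begin{tabbing}
99: \=\quad\=\quad\=\quad\=\kill
1:\> $L:=\emptyset$\\
2:\> \textbf{loop}\\
3:\>\> $\Gamma:=\Gamma(M,L)$;\quad $X:=\sigma(\Gamma,M,M)$\\
4:\>\> \textbf{if} $X=\emptyset$ \textbf{then return} $M$\\
5:\>\> \textbf{for each} $a\in M$ \textbf{do}\\
6:\>\>\> $Y:=\sigma(\Gamma,M,X\setminus\{a\})$;\quad \textbf{if} $Y\ne\emptyset$ \textbf{then} $X:=Y$\\
7:\>\> \textbf{if} $M\setminus X$ is a model of $\Pi$ \textbf{then} $M:=M\setminus X$\\
8:\>\> \textbf{else} add to $L$ a clause of $\Pi$ that is false in $M\setminus X$
\end{tabbing}
\end{minipage}}
\caption{The Learning Elimination Algorithm $\LEA_\sigma(\Pi,M)$.}
\label{fig:lea}
\end{figure}

\begin{theorem}[LEA correctness]\label{thm:lea}
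For every search function $\sigma$, $\LEA_\sigma(\Pi,M)$ makes $O(nm)$ calls to $\sigma$, takes $O(nm^2)$ further time, and returns a model of $\Pi$ contained in $M$. If $\sigma$ is complete for $\Pi$, then $(M,L)$ is valid throughout the run and the returned model is minimal.
\end{theorem}
\begin{proof}
By line 7, $M$ is always a model of $\Pi$. Whenever that line is reached, $X$ is erasable for $\Gamma$. Suppose that $c=(H\leftarrow B)$ is chosen at line 8. It is true in $M$ and false in $M\setminus X$, so
\begin{equation}\label{eq:false}
B\subseteq M\setminus X\qquad\text{and}\qquad \emptyset\ne H\cap M\subseteq X .
\end{equation}
The clause $H\cap M\leftarrow B$ is false in $M\setminus X$, so it is not in $\Gamma$. It follows that $c\notin L$ and $|H\cap M|\ge2$. Thus every round but the last shrinks $M$ or enlarges $L$, and there are at most $n+|\Pi|+1=O(m)$ rounds. Each makes at most $n+1$ calls and takes $O(nm)$ further time.

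Now let $\sigma$ be complete for $\Pi$. The initial pair is valid, and shrinking $M$ preserves validity. Consider a round that starts with a valid pair and reaches line 7 with the set $X$. We claim that $X$ is a minimal erasable set. Let $a\in X$, and let $X'\supseteq X$ be the current set when $a$ was examined at line 6. That call returned $\emptyset$, since otherwise $a$ would have been removed. By completeness, $X'\setminus\{a\}$ has no erasable subset, and so neither has $X\setminus\{a\}$. This proves the claim.

By Lemma~\ref{lem:elem}, $X$ is elementary for $\Pi$. If $c$ is now learned, \eqref{eq:false} says that $X$ contains $H\cap M$ and is disjoint from $B$. Hence $c$ forms a conflict with any two atoms of $H\cap M$, and the new pair is valid.

In the last round, completeness shows that no set is erasable for $\Gamma$. So the returned model is minimal.
\end{proof}

\noindent\textbf{Example \ref{ex:run} (continued).}
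Start with $M=\{p,q,r\}$. The first relaxation omits $c_0$, and its minimal erasable sets are the three pairs of atoms. Suppose that $\{p,q\}$ is selected. The remainder $\{r\}$ falsifies $c_0$. On selecting this set the IGEA would stop with failure, whereas the LEA learns $c_0$. In the second round the erasable sets are $\{p,r\}$ and $\{q,r\}$, and either leaves a minimal model.

\section{Model minimization on theories of bounded width}\label{sec:width}

It remains to construct complete search functions. We first reduce the search to Horn reasoning, given suitable information about an erasable set. We then show that a guard supplies this information.

\subsection{Finding an erasable set by Horn reasoning}

Fix $\Gamma=\Gamma(M,L)$ and $U\subseteq M$. For disjoint sets $T,F\subseteq M$, let $\Theta(T,F)$ be the following positive Horn theory.
\begin{itemize}
\item It has the fact $a\leftarrow$ for each $a\in T\cup(M\setminus U)$.
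\item For each clause $H\leftarrow B$ of $\Gamma$ with $H\cap T=\emptyset$ and $H\setminus F=\{h_1,\dots,h_p\}\ne\emptyset$, it has the clause $h_1\leftarrow B$ and the cycle of clauses
\[
h_2\leftarrow h_1,\quad\dots,\quad h_p\leftarrow h_{p-1},\quad h_1\leftarrow h_p .
\]
\end{itemize}
The procedure $\mathit{test}(T,F)$ computes the least model $N\subseteq M$ of $\Theta(T,F)$. It \emph{succeeds} if $N\ne M$ and $N$ is a model of $\Gamma$. In that case it outputs $M\setminus N$, which is an erasable subset of $U$. As $\Theta(T,F)$ has size $O(m)$, the procedure takes time $O(m)$ \cite{DG84}.

\begin{definition}[Fitting pair]
The pair $(T,F)$ \emph{fits} $X\subseteq M$ if $T\subseteq M\setminus X$, $F\subseteq X$, and, for every head $H$ of $\Gamma$ with $H\cap T=\emptyset$, the set $H\setminus F$ is contained in $X$ or disjoint from $X$.
\end{definition}

\begin{lemma}\label{lem:test}
If $(T,F)$ fits some erasable set $X\subseteq U$, then $\mathit{test}(T,F)$ succeeds.
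\end{lemma}
\begin{proof}
We first show that $M\setminus X$ is a model of $\Theta(T,F)$. It satisfies the facts, since $T\cap X=\emptyset$ and $X\subseteq U$. It satisfies each cycle, since it contains all of $H\setminus F$ or none of it. Consider a clause $h_1\leftarrow B$, obtained from $H\leftarrow B$, with $B\subseteq M\setminus X$. As $X$ is erasable, $H$ has an atom outside $X$. That atom is in $H\setminus F$, because $F\subseteq X$. Hence all of $H\setminus F$, including $h_1$, lies in $M\setminus X$.

It follows that $N\subseteq M\setminus X$, and so $N\ne M$. Now let $H\leftarrow B$ be any clause of $\Gamma$. There are three cases.
\begin{enumerate}
\item If $H\cap T\ne\emptyset$, the clause is true in $N$ because $T\subseteq N$.
\item If $H\cap T=\emptyset$ and $H\not\subseteq F$, it is true in $N$ because $h_1\leftarrow B$ is.
\item If $H\subseteq F$, then $H\subseteq X$, so $B$ meets $X$ by \eqref{eq:erasable}. Thus $B\not\subseteq N$.
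\end{enumerate}
Therefore $N$ is a model of $\Gamma$.
\end{proof}

\subsection{Defining a search function for bounded width}

Let $\sigma_k$ run $\mathit{test}(T,F)$ for all disjoint $T,F\subseteq M$ with $|T|+|F|\le k$. It returns the output of the first successful test, or $\emptyset$ if none succeeds.

\begin{lemma}\label{lem:complete}
If $w(\Pi)\le k$, then $\sigma_k$ is complete for $\Pi$.
\end{lemma}
\begin{proof}
Let $(M,L)$ be valid, and suppose that $U$ has an erasable subset. Choose an inclusion-minimal one, $X$. By Lemma~\ref{lem:elem}, $X$ is elementary for $\Pi$, so it has a guard $W$ with $|W|\le k$.

Put $F=W\cap X$. Let $T$ consist of the atoms in $W\cap(M\setminus X)$ and, for each clause in $W$ whose head meets $M\setminus X$, one head atom in $M\setminus X$. Then $|T|+|F|\le k$. By Lemma~\ref{lem:test}, it suffices to show that $(T,F)$ fits $X$.

Suppose it does not. Then some clause $c=(H\leftarrow B)$ of $\Pi$ contributes to $\Gamma$ a head $H\cap M$ that is disjoint from $T$ and contains atoms $a\in X\setminus F$ and $b\in M\setminus X$. This head has at least two atoms, so $c\in L$. By validity, $(c,\{a,b\})$ is a conflict. It is split by $X$, so $W$ contains one of its members. But $a\in W$ gives $a\in F$, $b\in W$ gives $b\in T$, and $c\in W$ gives $T\cap H\cap M\ne\emptyset$. Each case is a contradiction.
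\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $k\ge0$, let $\Pi$ be a CNF theory and let $M$ be a model of $\Pi$. Then $\LEA_{\sigma_k}(\Pi,M)$ returns a model of $\Pi$ contained in $M$ in time $O(n^{k+1}m^2)$. If $w(\Pi)\le k$, this model is minimal.
\end{theorem}
\begin{proof}
A call to $\sigma_k$ performs at most
\[
\sum_{i\le k}2^i\binom ni\le n^k\sum_{i\ge0}\frac{2^i}{i!}=e^2n^k
\]
tests, and so takes time $O(n^km)$. Apply Theorem~\ref{thm:lea} and Lemma~\ref{lem:complete}.
\end{proof}

\begin{corollary}
For every fixed $k$, the MMP and the MMCP can be solved in polynomial time on theories promised to have width at most $k$. So can the MMFP on the positive ones.
\end{corollary}

The result also applies to disjunctive logic programs. Every reduct of a program $P$ is a subset of the theory $\widehat P$ obtained by dropping all negated body literals. By Proposition~\ref{prop:params}(4), a fixed bound on $w(\widehat P)$ therefore makes stable model checking polynomial.

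\subsection{Defining a search function for arbitrary theories}

The next search function needs no promise and no bound as input. For each component $Q$ of $\Pi$, let $J_Q$ be the graph on $Q\cap M$ in which two distinct atoms are adjacent if they occur together in a head of $\Gamma$. The function $\sigma_*$ computes a minimum vertex cover $W_Q$ of each $J_Q$, and runs $\mathit{test}(T,W_Q\setminus T)$ for all $Q$ and all $T\subseteq W_Q$. It returns the output of the first successful test, or $\emptyset$ if none succeeds.

\begin{theorem}\label{thm:fpt}
For every CNF theory $\Pi$ and every model $M$ of $\Pi$, $\LEA_{\sigma_*}(\Pi,M)$ returns a minimal model contained in $M$ in time $2^{\tau(\Pi)}m^{O(1)}$.
\end{theorem}
\begin{proof}
Let $(M,L)$ be valid and let $X\subseteq U$ be a minimal erasable set. By Lemma~\ref{lem:elem}, $X$ lies in some component $Q$. Put $T=W_Q\setminus X$ and $F=W_Q\cap X$, and let $H$ be a head of $\Gamma$ disjoint from $T$. By validity, $H$ lies in a single component. If that component is not $Q$, then $H$ is disjoint from $X$. Otherwise $H$ is a clique of $J_Q$, so $H\setminus F=H\setminus W_Q$ has at most one atom. Thus $(T,F)$ fits $X$, and Lemma~\ref{lem:test} shows that $\sigma_*$ is complete for $\Pi$.

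By Theorem~\ref{thm:lea}, the output is minimal and all pairs in the run are valid. Every edge of $J_Q$ therefore comes from a conflict, which gives $|W_Q|\le\tau(\Pi)$. We find $W_Q$ in time $2^{|W_Q|}m^{O(1)}$ by branching on the two ends of an uncovered edge, with depth limits $0,1,2,\dots$ in turn. Each call then performs at most $n2^{\tau(\Pi)}$ tests, and the time bound follows.
\end{proof}

This one algorithm is polynomial whenever $\tau(\Pi)=O(\log m)$. By Proposition~\ref{prop:params}, that includes HEF theories, theories with components of logarithmic size, and theories with Horn backdoors of logarithmic size. The modular algorithms of \cite{BAFP17} can also gain from simplifications made during a run. Those gains are kept if $\LEA_{\sigma_*}$ is used to solve their subproblems.

\section{Beyond bounded width}\label{sec:beyond}

Theorem~\ref{thm:main} raises three questions. Could a weaker condition on elementary sets suffice? Could the algorithm report success, as the IGEA does? Must the exponent grow with $k$? We answer the first two for all local classes, and the third under SETH.

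\subsection{Classifying the local classes}

\begin{definition}[Local class]
The \emph{pattern} of an elementary set $E$ of $\Pi$ is the set of conflicts that have at least one atom in $E$, with each of their atoms marked as inside or outside $E$. Patterns that differ by a bijective renaming of atoms and clauses are identified, the clauses being treated as mere labels. A family $\cP$ of patterns is \emph{hereditary} if it is closed under deleting conflicts. A class of theories is \emph{local} if, for some hereditary $\cP$, it consists of all theories whose elementary sets all have their patterns in $\cP$.
\end{definition}

The theories of width at most $k$ form a local class. So do those in which each elementary set contains both atoms of at most $k$ conflicts, and those in which each atom belongs to at most $k$ conflicts.

\begin{definition}[Safe algorithm]
An algorithm is \emph{safe} if, on every positive theory, it runs in polynomial time, returns a model together with ``success'' or ``failure'', and declares success only if that model is minimal. It \emph{covers} a class if it declares success on every positive theory in the class.
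\end{definition}

The IGEA is safe and covers the HEF theories \cite{ABFP14}. The distinction between safe algorithms and algorithms that rely on a promise is essentially the one drawn by Raghavan and Spinrad \cite{RS03}.

Our lower bounds for local classes use one construction, modelled on the problem of paths avoiding forbidden pairs \cite{GMO76}. Let $\varphi=K_1\wedge\dots\wedge K_r$ be a CNF formula with $r\ge2$ non-empty clauses. An \emph{occurrence} is a pair $u=(j,\ell)$ in which $\ell$ is a literal of $K_j$. Two occurrences are \emph{opposite} if their literals are complementary.

We build a directed graph $D_\varphi$. For each occurrence $u$ it has a path $R_u$, which starts with a vertex $[u]$ and continues with one vertex $[u,u']$ for each $u'$ opposite to $u$. There is an arc from the last vertex of each $R_{(j,\ell)}$ to the first vertex of each $R_{(j+1,\ell')}$, with clause indices taken modulo $r$. The vertices $[u,u']$ and $[u',u]$ are \emph{mates}, so each vertex has at most one mate. A set of vertices is \emph{free} if it does not contain two mates.

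For a vertex $x$, let $B_x$ consist of the successors of $x$ and its mate, if it has one. Define the positive theory
\[
\Pi_\varphi=\{\,x\leftarrow B_x : x \text{ is a vertex of } D_\varphi\,\}\ \cup\ \{\,x\vee y\leftarrow\ :\ x,y\text{ are mates}\,\}.
\]
It can be built in polynomial time. Placing the mate in the body ensures that a pair of mates lies in no larger elementary set.

\begin{lemma}\label{lem:gadget}
The theory $\Pi_\varphi$ has the following properties.
\begin{enumerate}
\item $\atom(\Pi_\varphi)$ is a minimal model if and only if $\varphi$ is unsatisfiable.
\item Every elementary set is either free or a pair of mates.
\item The conflicts are exactly the pairs $(x\vee y\leftarrow,\{x,y\})$ with $x,y$ mates.
\item If $\varphi$ is unsatisfiable, every free elementary set is a singleton.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:class}
Let $\cT$ be a local class.
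\begin{enumerate}
\item If all theories in $\cT$ have width zero, then the MMP is polynomial on $\cT$ and some safe algorithm covers $\cT$.
\item If the width is bounded on $\cT$ but not always zero, then the MMP is polynomial on $\cT$, but no safe algorithm covers $\cT$ unless $\mathrm{P}=\mathrm{NP}$.
\item If the width is unbounded on $\cT$, then, already on the positive theories in $\cT$, the MMCP is coNP-hard and the MMFP and MMP are NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomial bounds follow from Theorem~\ref{thm:main}.

(1) Run $\LEA_{\sigma_0}(\Pi,\atom(\Pi))$ and declare success if $L$ is empty at the end. In that case all heads of the last relaxation are singletons, so $(\emptyset,\emptyset)$ fits every subset of $M$. The last test failed, so by Lemma~\ref{lem:test} no set is erasable and the output is minimal. The algorithm is therefore safe. If $w(\Pi)=0$, all pairs in the run are valid. A clause has at least two head atoms in $M$ when it is learned, so learning one would exhibit a conflict. Hence $L$ stays empty.

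For the other parts, let $\cP$ define $\cT$. Let $I$ be the pattern consisting of one conflict with both atoms inside. Let $S_t$ consist of $t$ conflicts that share no members and have exactly one atom inside each. In both remaining cases, some theory in $\cT$ has a conflict $(c,\{a,b\})$. Heredity, applied to an elementary set containing $a$ and $b$ and to the elementary set $\{a\}$, gives $I,S_0,S_1\in\cP$.

(2) If $\varphi$ is unsatisfiable, Lemma~\ref{lem:gadget} shows that every elementary set of $\Pi_\varphi$ is a singleton or a pair of mates. Its pattern is $S_0$, $S_1$ or $I$, so $\Pi_\varphi\in\cT$. A safe algorithm covering $\cT$ must then return the only model, $\atom(\Pi_\varphi)$, with success. If $\varphi$ is satisfiable, that model is not minimal, and a safe algorithm cannot give this answer. So the algorithm decides satisfiability in polynomial time.

(3) Given $t$, choose a theory in $\cT$ and an elementary set $E$ with no guard of size at most $3t$. Take a maximal family of conflicts that are split by $E$ and share no members. By maximality, their members form a guard for $E$. Hence the family has more than $t$ conflicts, and heredity gives $S_t\in\cP$.

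By Lemma~\ref{lem:gadget}(2,3), every pattern of $\Pi_\varphi$ is $I$ or some $S_t$. Thus $\Pi_\varphi\in\cT$ for every $\varphi$. Lemma~\ref{lem:gadget}(1) now gives coNP-hardness of the MMCP. It also shows that a minimal model of $\Pi_\varphi$ differs from $\atom(\Pi_\varphi)$ exactly when $\varphi$ is satisfiable, which gives the other two claims.
\end{proof}

An algorithm that is correct on all positive theories becomes safe if we stop it after polynomially many steps and, in that event, return $\atom(\Pi)$ with failure. Part (2) therefore shows that no such algorithm is polynomial on the theories of width at most one, unless $\mathrm{P}=\mathrm{NP}$.

The construction also shows why the width counts the conflicts that an elementary set splits. In $\Pi_\varphi$, every elementary set that violates the HEF condition has only two atoms. Bounding the number of violations \emph{inside} each elementary set thus leaves the MMCP coNP-hard, even with the bound one.

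\subsection{On the dependence on the parameters}

SETH \cite{IP01} asserts that for every $\delta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$. The next proof combines two standard devices: splitting the variables into blocks \cite{PW10}, and saturation \cite{EG95}.

\begin{theorem}\label{thm:seth}
Assume SETH, and let $k\ge2$ and $0<\varepsilon<1$. The MMCP cannot be solved in time $O(m^{k-\varepsilon})$ on positive theories of width at most $k$. Nor can it be solved in time $(2-\varepsilon)^{\tau(\Pi)}m^{O(1)}$ on all positive theories.
\end{theorem}
\begin{proof}
Let $\varphi=K_1\wedge\dots\wedge K_r$ have $v$ variables. Divide them into $g$ non-empty blocks of at most $\lceil v/g\rceil$ variables each. Introduce an atom $q_{i,\alpha}$ for each assignment $\alpha$ to block $i$, an atom $y_{i,j}$ for each block $i$ and clause $K_j$, and an atom $z$. Let $\Pi$ consist of the clauses
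\[
\begin{array}{ll}
\bigvee_\alpha q_{i,\alpha}\leftarrow & \text{for each block } i,\\[2pt]
y_{i,j}\leftarrow q_{i,\alpha} & \text{whenever $\alpha$ makes no literal of $K_j$ true},\\[2pt]
z\leftarrow y_{1,j},\dots,y_{g,j} & \text{for each } j,\\[2pt]
a\leftarrow z & \text{for each atom } a\ne z .
\end{array}
\]
The only model containing $z$ is $\atom(\Pi)$. A model without $z$ contains some $q_{i,\alpha_i}$ for each $i$, and omits some $y_{i,j}$ for each $j$. Then $\alpha_1,\dots,\alpha_g$ together satisfy $\varphi$. Conversely, a satisfying assignment gives a model without $z$, made of the atoms $q_{i,\alpha_i}$ and the atoms $y_{i,j}$ that they force. Hence $\atom(\Pi)$ is minimal if and only if $\varphi$ is unsatisfiable. The size of $\Pi$ is $O(gr2^{v/g})$.

For $g=k$, the $k$ disjunctive clauses form a guard for every set, so $w(\Pi)\le k$. An $O(m^{k-\varepsilon})$ algorithm would decide $\varphi$ in time $2^{(1-\varepsilon/k)v}|\varphi|^{O(1)}$. For $g=v$, the theory has polynomial size and $\tau(\Pi)\le\beta(\Pi)\le v$. The second running time would decide $\varphi$ in time $(2-\varepsilon)^v|\varphi|^{O(1)}$. Both contradict SETH.
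\end{proof}

Since $n\le m$, the bound of Theorem~\ref{thm:main} is $O(m^{k+3})$. Under SETH, its exponent is thus within three of the best possible for $k\ge2$, and the base $2$ in Theorem~\ref{thm:fpt} is optimal.

\section{Conclusions}\label{sec:concl}

We have extended polynomial-time model minimization from HEF theories to theories with any fixed, promised bound on the elementary width. Among local classes, and assuming $\mathrm{P}\ne\mathrm{NP}$, this is as far as tractability goes, and the theories of width zero form the largest class that a safe algorithm can cover. For arbitrary theories, the same algorithmic schema confines the exponential cost to the cover number.

The classification does not address classes that are tractable for other reasons, such as 2-CNF theories or theories of bounded treewidth. Since the LEA accepts any search function, it may be possible to combine such restrictions with ours. It also remains open to close the gap between the exponents $k$ and $k+3$, and to measure how many clauses the LEA learns on the theories that arise in answer set solving.

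\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:params}]
(1) If there is no conflict, the empty set is a guard for every set, and $\tau(\Pi)=0$. A conflict $(c,\{a,b\})$ is split by the elementary set $\{a\}$, so it forces $w(\Pi)\ge1$. An HEF theory has no conflict, by definition.

(2) Let $E$ be elementary and let $Q$ be its component. A conflict split by $E$ has one atom in $Q$, and hence both. A set of atoms meeting all conflicts in $Q$ is therefore a guard for $E$, which gives $w(\Pi)\le\tau(\Pi)$. All atoms of $Q$ but one form such a set. So does any set whose deletion leaves at most one atom in each head.

(3) The clauses in question include the clause of every conflict, so they form a guard for every set. Also, every set of atoms is a guard for itself.

(4) A clause that witnesses outboundness in $\Pi'$ also does so in $\Pi$. Hence the elementary sets and conflicts of $\Pi'$ are elementary sets and conflicts of $\Pi$. A guard in $\Pi$, restricted to $\atom(\Pi')\cup\Pi'$, is then a guard in $\Pi'$.
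\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
A directed cycle of $D_\varphi$ can enter a path $R_u$ only at its first vertex, and can leave it only at its last vertex, for a path of the next clause. Its vertex set is thus a union of whole paths, with at least one for each clause. If that set is free, no two of the corresponding occurrences are opposite, so $\varphi$ is satisfiable. Conversely, given a satisfying assignment, choosing one true literal in each clause yields a cycle with a free vertex set.

We use the following consequence twice.
\begin{quote}
$(*)$ If $X$ is non-empty and free, and $B_x\cap X\ne\emptyset$ for all $x\in X$, then $\varphi$ is satisfiable.
\end{quote}
Indeed, no $x\in X$ has its mate in $X$. So every $x\in X$ has a successor in $X$, and $X$ contains a directed cycle.

(1) The set $\atom(\Pi_\varphi)\setminus X$ satisfies the disjunctive clauses exactly when $X$ is free. It satisfies the other clauses exactly when $B_x\cap X\ne\emptyset$ for all $x\in X$. If a non-empty $X$ has both properties, then $\varphi$ is satisfiable by $(*)$. If $\varphi$ is satisfiable, the vertex set of the cycle described above has both.

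(2) Let $Z=\{x,y\}$ be a pair of mates properly contained in a set $E$. Three clauses have a head that meets $Z$. The clause $x\vee y\leftarrow$ has an empty body, and the bodies $B_x$ and $B_y$ of the other two meet $Z$. So $Z$ is not outbound in $E$, and $E$ is not elementary.

(3) Let $x,y$ be mates. Since $r\ge2$, the graph has no loops. Hence $x\notin B_x$ and $y\in B_x$, so $\{x\}$ is outbound in $\{x,y\}$. By symmetry so is $\{y\}$. Thus $\{x,y\}$ is elementary and gives the stated conflict. There are no other disjunctive clauses, and so no other conflicts.

(4) Let $E$ be free and elementary with $|E|\ge2$. For each $x\in E$, the set $\{x\}$ is outbound in $E$. The witnessing clause has a non-empty body, so it is $x\leftarrow B_x$, and $B_x\cap E\ne\emptyset$. By $(*)$, $\varphi$ is satisfiable.
\end{proof}

\end{document}
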